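# LIMITING RECURSIVE LENGTH MEASURES AND THE PROGRAM MINIMIZATION PROBLEM FOR TOTAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The problem considered is that of passing from an arbitrary program for a total recursive function to a minimal one, in an acceptable numbering and under a length measure which need not be recursive. For limiting recursive measures, Schubert's results show that two limits suffice to find all minimal programs; an oracle of degree $0''$ will do. For finding *all* minimal programs, this degree is shown to be necessary under every length measure. For finding *one*, it is not. There is a measure, computable with at most one change of mind per program, under which a minimal program can be found with an oracle whose *jump* has degree $0''$. No recursive measure permits such a saving, and no measure at all makes a single limit sufficient. The saving depends on ties. A constant bound on the number of minimal programs per function forces $0''$, while any positive, nondecreasing, unbounded recursive bound in terms of the least index allows the saving under some measure.

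**KEY WORDS AND PHRASES:** minimal programs, program length measures, limiting recursion, standardization, degree of unsolvability, inductive inference.

## 1. INTRODUCTION

Schubert [1] asked how many limits are needed to find minimal programs, allowing as a length measure any assignment of integers to programs which takes each value finitely often. His Theorem 3 bounds the difficulty of finding one minimal program. His Theorem 4, under an extra hypothesis, gives the same bound for finding all of them. When computable functions are to be minimized under a limiting recursive measure, the bound is two limits in both cases.

Here it is asked how far a favourable choice of measure can improve on these bounds. The function is specified by one of its programs. The answer therefore concerns minimization itself, apart from the difficulty of identifying a function from its values. For partial recursive functions no measure helps. For total recursive functions the two problems separate: finding all minimal programs always requires $0''$, but under a suitable limiting recursive measure one minimal program can be found with an oracle which is low over the halting problem.

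Earlier lower bounds are of two kinds. Pager [2,3] proved unsolvability for finite decision tables under arbitrary measures. Meyer [4] showed that the set of minimal indices has degree $0''$, and later work treats approximations to that set [5] and the Weihrauch degree of finding least indices [6]. Results of this second kind assume an effective notion of size.

The closest earlier notion is *limiting standardization* [7,8], in which all programs for a function are sent, in the limit, to one and the same program for it. The impossibility of doing this for all total recursive functions in an acceptable numbering is not claimed as new. Finding one minimal program under an arbitrary measure amounts to sending them to *finitely many* programs, and this proves to be a strictly easier task.

Section 2 disposes of finite tables and partial functions, sharpening Pager's theorem on the way. Section 3 characterizes the oracles which minimize total functions under some measure, derives the lower bounds, and constructs the examples. The concluding remarks concern communities of inference machines.

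## 2. PROGRAM MINIMIZATION UNDER ARBITRARY LENGTH MEASURES

An acceptable numbering $\phi_0,\phi_1,\ldots$ is fixed, and programs are identified with their indices. As in [1], $p$ is a *program for* $\psi$ if $\phi_p$ extends $\psi$. A *length measure* is a finite-to-one map $p\mapsto|p|$ from $N$ into $N$. A program for $\psi$ is *minimal* if no program for $\psi$ is shorter. The least index of a total recursive function $f$ is written $\min(f)$; it does not depend on the measure. A program is called total if its function is total.

$K$ is the halting set, $Z'$ is the jump of $Z$, and $\Phi^Z_x$ is the $x$th partial $Z$-recursive function, with domain $W_x^Z$. Thus $K'$ has degree $0''$. The pairing function $\langle x,y\rangle$ is increasing in both arguments.

An oracle $Y$ *finds one minimal program* (or *all minimal programs*) if some partial $Y$-recursive function takes every total program $e$ to a minimal program for $\phi_e$ (or to the canonical index of the set of them). Other classes of functions will be named when they are meant. Under a limiting recursive measure $K'$ finds all minimal programs, even for partial functions, since it can list $\{p:|p|\le|e|\}$ and decide whether $\phi_e\subseteq\phi_p$.

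Standard facts are taken from Rogers [10]. In particular, every $\Sigma_2$ condition says that some nondecreasing recursive sequence, obtained uniformly, is bounded. The following results are also needed, in relativized form.

**(A) Limit Lemma.** A function on a set of integers is the limit, on that set, of a $Z$-recursive sequence of guesses iff it has a partial $Z'$-recursive extension. The guessing function can be taken to be total.

**(B) Low Basis Theorem** [11]. A nonempty class of sets which is $\Pi_1$ in $Z$ has a member $H$ with $(H\oplus Z)'\le_T Z'$. An index of the reduction is obtainable effectively from an index of the class.

**(C) Cardinality Theorem** [13]. Let $k\ge1$. Suppose a $Y$-recursive function assigns to each $(z_1,\ldots,z_k)$ a member of $\{0,\ldots,k\}$ different from the number of $i$ with $z_i\in A$. Then $A\le_T Y$.

**(D) Arslanov's criterion** (see [14]). Call a total function $d$ *diagonal over* $K$ if $d(z)\ne\Phi_z^K(z)$ whenever the right side is defined. If $Y\ge_T K$ is r.e. in $K$ and computes such a function, then $Y\equiv_T K'$.

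**Theorem 1.** Let any length measure be given.

(a) If $Y$ finds one minimal program for each decision table with two entries, then $K\le_T Y$.

(b) If $Y$ finds one minimal program for each partial recursive function, given an index of it, then $K'\le_T Y$.

**Proof:** Let $A=\{x:\phi_x(x)=0\}$ and $B=\{x:\phi_x(x)=1\}$. These sets are effectively inseparable, so every r.e. superset of $A$ disjoint from $B$ is creative, and hence many-one complete. Let $\psi$ be 0 on $A$ and 1 on $B$, and let $F$ be the finite set of programs no longer than some fixed program for $\psi$. A function has a program in $F$ iff its minimal programs are in $F$. Write $Z_p=\{x:\phi_p(x)=0\}$.

(a) Let $U_y$ be the union of the $Z_p$ with $p\in F$ and $\phi_p(y)=1$. Then $y\notin U_y$. For $x\ne y$, membership of $x$ in $U_y$ is decided by minimizing the table $\{(x,0),(y,1)\}$. So each $U_y$ is r.e. and $Y$-recursive. Only finitely many of these sets are distinct, so $\bigcap_{y\in B}U_y$ is also r.e. and $Y$-recursive. It contains $A$ and misses $B$, whence $K\le_TY$.

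(b) By (a), $K\le_T Y$. Among the programs for $\psi$ in $F$, fix $p$ with $Z_p$ maximal under inclusion. Given an r.e. set $W$, first test whether it meets $B$. If it does, then $W\not\subseteq Z_p$. If it does not, the function which is 0 on $Z_p\cup W$ and 1 on $B$ has a program in $F$ iff $W\subseteq Z_p$. Thus $Y$ decides inclusion of r.e. sets in $Z_p$.

Choose a recursive $h$ such that $h(e,n)\in Z_p$ iff $\phi_e(n)$ converges. Then $e$ is total iff $\{h(e,n):n\in N\}\subseteq Z_p$. Hence $K'\le_TY$. ∎

Pager [3] proved that the problem in (a) is unsolvable, and the use of inseparable sets is his. The proof of (b) depends on minimizing a function with no total recursive extension. It will be seen that the conclusion fails for total functions.

## 3. ONE MINIMAL PROGRAM AND ALL MINIMAL PROGRAMS

**Definitions:** A *selector* is a partial function $m$ which takes each total program to a program for the same function, and which has only finitely many values on the programs for any one total function. It has *width* $k$ if there are never more than $k$ such values.

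Let $w(x)$ be the least $n$ with $W_x^K\subseteq[0,n)$, or $\infty$ if there is none. It is the limit of a nondecreasing, uniformly $K$-recursive sequence $w_s(x)\le s$. A *reducer* is a total function $b$ such that, whenever $w(x)<\infty$, the set
$$\{b(x,n):n\ge w(x)\}$$
is finite and all its members are at least $w(x)$. It has *width* $k$ if these sets have at most $k$ members. Thus a reducer replaces an arbitrary upper bound for a finite $\Sigma_2$ set by one of finitely many upper bounds.

Two programs are *compatible* if they agree wherever both converge. The *amalgam* of a finite set of programs runs them in parallel and returns the first output found; this device is familiar from inductive inference [9,6]. Let $\alpha(e,n)$ be the amalgam of the programs $i\le n$ compatible with $e$. The function $\alpha$ is $K$-recursive. For total $e$, its value depends only on $\phi_e$ and $n$, and is a program for $\phi_e$ if $n\ge\min(\phi_e)$.

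**Lemma 1.** A partial function $m$ finds one minimal program under some length measure iff it is a selector. The measure can then be chosen so that the minimal programs for each total recursive $f$ are exactly the values of $m$ on programs for $f$.

**Proof:** A function has finitely many minimal programs, which gives one direction. For the other, put $|p|=\min(\phi_p)$ if $p=m(e)$ for some total $e$, and put $|p|=p+1$ otherwise. ∎

**Lemma 2.** There is a total $K$-recursive function $\kappa$, with $\kappa(e)\le e$, such that total programs $i,j$ satisfy $\kappa(i)=\kappa(j)$ iff $\phi_i=\phi_j$.

**Proof:** Using $K$, find a nondecreasing $s(e)$ such that any two incompatible programs $\le e$ conflict at an argument below $s(e)$. Call $i\le e$ *alive at* $e$ if $\phi_i$ converges on all arguments below $s(e)$. Programs alive at $e$ are compatible iff they agree below $s(e)$, so compatibility is an equivalence relation on them.

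If $e$ is alive at $e$ and is compatible with some $i<e$ alive at $e$, put $\kappa(e)=\kappa(i)$ for the least such $i$. Otherwise put $\kappa(e)=e$.

By induction, programs alive at $e$ have equal $\kappa$-values iff they are compatible. Indeed, those below $e$ were alive at $e-1$, and $e$, if alive, either takes the value of its class or is alone in its class and receives a new value. Total programs $i,j$ are alive at $\max(i,j)$, and the lemma follows. ∎

Call $\kappa(e)$ the *colour* of $e$. The set of $i$ such that no total program $\le i$ has colour $c$ is r.e. in $K$, uniformly in $c$. Let $x_c$ be an index for it, recursive in $c$. Then $w(x_c)$ is the least total program of colour $c$, or $\infty$ if there is none. In particular,
$$w(x_{\kappa(e)})=\min(\phi_e)\quad\text{for total }e.\tag{1}$$

**Lemma 3.** There is a total $K$-recursive function $e(x,n)$ with the following property. If $w(x)<\infty$, then all $e(x,n)$ with $n\ge w(x)$ are programs for one total function $f_x$, and $\min(f_x)\ge w(x)$.

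**Proof:** The condition $i<w(x)$ is $\Sigma_2$. Choose a recursive $r(x,i,s)$, nondecreasing in $s$, which is bounded in $s$ iff $i<w(x)$.

Enumerate a set $A_x$ as follows. For each $i$, wait for the first $s$ such that $\phi_i(\langle i,r(x,i,s)\rangle)=0$ within $s$ steps. At that stage $i$ contributes the single number $\langle i,r(x,i,s)\rangle$ to $A_x$. Let $f_x$ be 1 on $A_x$ and 0 elsewhere.

Suppose $i<w(x)$. If $i$ contributes a number, then $\phi_i$ and $f_x$ differ there. Otherwise let $j$ be the final value of $r(x,i,s)$. Then $f_x(\langle i,j\rangle)=0$, while $\phi_i(\langle i,j\rangle)$ is undefined or nonzero. So no $i<w(x)$ is a program for $f_x$.

With $K$, find the finite set $E$ of numbers contributed by all $i<n$. On input $\langle i,j\rangle$, the program $e(x,n)$ consults $E$ if $i<n$. If $i\ge n$, it searches for $s$ with $r(x,i,s)>j$, and then checks whether $\langle i,j\rangle$ was contributed before stage $s$. When $n\ge w(x)$, every search ends and the program computes $f_x$. ∎

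**Theorem 2.** An oracle $Y$ finds one minimal program under some length measure iff $K\le_TY$ and $Y$ computes a reducer. If $Y$ computes a selector of width $k$, it computes a reducer of width $k$.

**Proof:** By Lemma 1 it is enough to consider selectors. Let $m$ be a partial $Y$-recursive selector, and let $P$ be the finite set of its values on programs for the zero function. Given $a$, form a program $p_a$ which outputs 1 on input $s$ if $a$ enters $K$ within $s$ steps, and 0 otherwise. Then $a\notin K$ iff $m(p_a)\in P$. Hence $K\le_TY$.

To compute $b(x,n)$, run the computation of $m(e(x,n))$ in parallel with a search for $s$ such that $w_s(x)>n$. Output the value of $m$ if that computation ends first, and 0 if the search ends first. By Lemma 3 one of them ends, and $b$ is a reducer whose width is at most that of $m$.

Conversely, given $K$ and a reducer $b$, put
$$m(e)=\alpha\big(e,\ b(x_{\kappa(e)},e)\big).\tag{2}$$
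Let $e$ range over the programs for a total $f$. Their colour is constant, and $e\ge\min(f)$. By (1), the second argument of $\alpha$ takes finitely many values, all at least $\min(f)$. So $m$ is a selector. ∎

**Theorem 3.** Under any length measure, an oracle $Y$ which finds one minimal program computes a function diagonal over $K$. Consequently the problem is not limiting recursively solvable, and if $Y$ is r.e. in $K$ then $Y\equiv_TK'$.

**Proof:** By Theorem 2, $Y$ computes $K$ and a reducer $b$. Given $z$, find $x$ such that $w(x)=\Phi_z^K(z)$ if this is defined, and $w(x)=0$ otherwise. Search simultaneously for a value $v=\Phi^K_z(z)$ and for an $n$ with $b(x,n)<n$. Put $d(z)=v+1$ or $d(z)=n$, according to which is found first.

If $\Phi^K_z(z)$ diverges, then $b(x,n)$ is bounded in $n$, so the second search ends. If $\Phi_z^K(z)=v$, then $b(x,v)\ge v$, so the second search cannot return $v$. Thus $d$ is diagonal over $K$. No such function is $K$-recursive, and the remaining assertions follow from (A) and (D). ∎

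**Theorem 4.** Each of the following implies $K'\le_TY$.

(a) $Y$ finds all minimal programs under some length measure.

(b) $Y$ finds one minimal program under a recursive length measure.

(c) $Y$ finds one minimal program under a measure for which every total recursive function has at most $k$ minimal programs, $k$ being constant.

**Proof:** In each case $K\le_TY$ by Theorem 2, and $Y$ computes a selector of constant width. In case (c) this is immediate. In case (a), take the least of the minimal programs. In case (b), use $K$ to find the greatest program $n$ having the same length as the minimal program found, and output $\alpha(e,n)$; this has width 1. So $Y$ computes a reducer $b$ of some width $k\ge1$.

Fix a $K$-recursive enumeration of $K'$, and let $t(a)$ be the stage at which $a\in K'$ appears. For tuples $\mathbf a=(a_0,\ldots,a_k)$ and $\mathbf z=(z_1,\ldots,z_k)$, let $x(\mathbf a,\mathbf z)$ be an index of the following set, r.e. in $K$. Wait until all the $a_j$ have appeared in $K'$. Then, for each $j\le k$, enumerate $[0,t(a_j))$ once at least $j$ of the $z_i$ have appeared. Define the $Y$-recursive function
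$$h(v,n)=n+\max\{b(x(\mathbf a,\mathbf z),n):\text{all entries of }\mathbf a,\mathbf z\text{ are}\le v\}.$$
A *$v$-chain* is a sequence $a_0,a_1,\ldots$ of members of $K'$, all $\le v$, with $t(a_{j+1})>h(v,t(a_j))$. The chains can be enumerated with $Y$.

*Case 1: for infinitely many $v$ there is a $v$-chain of length $k+1$.* Given $\mathbf z$, find such a chain $\mathbf a$ with $v\ge\max_i z_i$. Write $x=x(\mathbf a,\mathbf z)$ and $t_j=t(a_j)$. If $r$ is the number of $i$ with $z_i\in K'$, then $w(x)=t_r$.

If $b(x,t_j)<t_j$ for some $j$, then $r\ne j$. Otherwise
$$t_0\le b(x,t_0)<t_1\le b(x,t_1)<\cdots<t_k\le b(x,t_k).$$
In that event $b$ takes $k+1$ values on arguments $\ge t_0$, so $r\neq0$. Either way $Y$ excludes a value of $r$, and (C) gives $K'\le_TY$.

*Case 2: otherwise.* Let $j$ be greatest such that $v$-chains of length $j$ exist for infinitely many $v$; then $1\le j\le k$. Fix $v_0$ such that no $v\ge v_0$ has a longer chain. Given $z$, search for a $v\ge\max(z,v_0)$ and a $v$-chain of length $j$, with last member $a$. This chain cannot be extended, so $z\in K'$ iff $z$ has appeared by stage $h(v,t(a))$. Again $K'\le_TY$. ∎

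The examples rest on the next lemma. Its control of the jump follows the pattern used by Cholak, Jockusch and Slaman [12] for Ramsey's theorem. An *order* will mean a positive, nondecreasing, unbounded recursive function.

**Lemma 4.** For every order $g$ there is an oracle $Y\ge_TK$, with $Y'\equiv_TK'$, which computes a reducer $b$ such that, whenever $w(x)<\infty$, $b(x,n)$ takes at most $g(\langle x,w(x)\rangle)$ values for $n\ge w(x)$.

**Proof:** *Column* $x$ is the set of numbers $\langle x,y\rangle$. A set is *thin* if it has at most one member in each column. When $w(x)<\infty$, write $u_x=\langle x,w(x)\rangle$, and let $\nu_x(Z)$ be the number of members of $Z$ in column $x$ which are $\ge u_x$. The set $G$ of all the $u_x$ is thin and $K'$-recursive.

It suffices to construct $T\supseteq G$ such that $(T\oplus K)'\le_TK'$ and $\nu_x(T)\le g(u_x)$ whenever $w(x)<\infty$. One may then take $Y=T\oplus K$, and let $b(x,n)$ be the greatest $y\le n$ with $\langle x,y\rangle\in T$, or 0 if there is none.

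*Construction.* The construction is recursive in $K'$. At the start of stage $n$ there are a number $k_n$, a set $X_n$, and an index of a reduction of $(X_n\oplus K)'$ to $K'$, such that:

(i) $G\cap[0,k_n)\subseteq X_n$;

(ii) $X_n$ has at most $n$ members $\ge k_n$ in each column;

(iii) $g(k_n)\ge(n+2)2^{n+1}$.

Initially choose $k_0$ to satisfy (iii), and put $X_0=G\cap[0,k_0)$.

At stage $n$, call column $x$ *closed* if $w(x)<\infty$ and $u_x<k_n$. The finite list of closed columns is obtainable from $K'$. Call a number *frozen* if it is below $k_n$ or lies in a closed column. By (i), every frozen member of $G$ is in $X_n$.

Identify a binary string with the set of positions of its 1's. For thin $H$, a string $\tau$ of length at least $k_n$ is *admissible for* $H$ if:

1. $\tau$ agrees with $X_n$ at its frozen positions;
2. $\tau$ is 1 at each of its other positions which belongs to $X_n\cup H$;
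3. $\nu_x(\tau)\le g(u_x)/2^{n+1}$ for every non-closed column $x$ with $w(x)<\infty$.

Condition 3 is r.e. in $K$. Only finitely many columns meet $\tau$, and the condition holds iff, for some $s$, the inequality holds in all the non-closed ones with $w_s(x)$ in place of $w(x)$. This is because the left side cannot increase with $s$, the right side cannot decrease, and the left side is eventually 0 if $w(x)=\infty$.

Let $P_n$ be the class of thin $H$ for which no admissible $\tau$ makes $\Phi_n^{\tau\oplus K}(n)$ converge. This class is $\Pi_1$ in $X_n\oplus K$, so $K'$ decides whether it is empty.

If $P_n$ is empty, then $G\notin P_n$. Find a string $\tau$ admissible for $G$ which gives convergence, and put $X^*=X_n\cup\tau$.

If $P_n$ is nonempty, use (B) to obtain $H\in P_n$ together with a reduction of $(H\oplus X_n\oplus K)'$ to $K'$. Let $X^*$ consist of $X_n$ and the non-frozen members of $H$.

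Now choose $k_{n+1}>k_n$ satisfying (iii), and exceeding the length of $\tau$ in the first case. Put $X_{n+1}=X^*\cup(G\cap[0,k_{n+1}))$. Conditions (i)–(iii) persist, and $K'$ finds the new index. Let $T=\bigcup_nX_n$.

*Verification.* Clearly $G\subseteq T$, and $T$ agrees with $X_n$ on the numbers frozen at stage $n$. If $u_x<k_0$, then $\nu_x(T)=1\le g(u_x)$.

Suppose $k_j\le u_x<k_{j+1}$, so that column $x$ is closed from stage $j+1$ on. Of the members counted by $\nu_x(T)$, at most $j$ come from $X_j$ and one comes from $G$. The rest come from the $\tau$ or the $H$ of stage $j$. By (iii),
$$\nu_x(T)\le j+1+g(u_x)/2^{j+1}\le g(u_x)/2^{j}\quad\text{if }P_j\text{ is empty},\tag{3}$$
$$\nu_x(T)\le j+2\le g(u_x)/2^{j+1}\quad\text{if }P_j\text{ is nonempty}.\tag{4}$$
In particular, $\nu_x(T)\le g(u_x)$.

If $P_n$ is empty, the chosen $\tau$ contains all members of $X_n\cup G$ below its length. It is therefore an initial segment of $T$, and $\Phi_n^{T\oplus K}(n)$ converges.

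If $P_n$ is nonempty, every initial segment of $T$ of length at least $k_n$ is admissible, at stage $n$, for the chosen $H$. Conditions 1 and 2 are clear. Condition 3 follows from (4) when $j=n$, and from (3) or (4) when $j>n$. Hence $\Phi_n^{T\oplus K}(n)$ diverges.

Since $K'$ knows which case occurs at each stage, $(T\oplus K)'\le_TK'$. ∎

It follows that the constant in Theorem 4(c) cannot be replaced by any order.

**Theorem 5.** For every order $g$ there are a length measure and an oracle $Y$ with $Y'\equiv_TK'$ such that $Y$ finds one minimal program, and every total recursive $f$ has at most $g(\min(f))$ minimal programs.

**Proof:** Let $g_1(u)=g(n)$ for the least $n$ with $u\le\max_{c\le n}\langle x_c,n\rangle$. Then $g_1$ is an order, and $g_1(\langle x_c,n\rangle)\le g(n)$ for $c\le n$. Apply Lemma 4 to $g_1$. The colour of the programs for $f$ is at most $\min(f)$, so by (1) the selector (2) has at most $g(\min(f))$ values on them. Now apply Lemma 1. ∎

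The measure supplied by Lemma 1 is defined in terms of least indices, and nothing so far makes it limiting recursive. The next theorem, which is the main result, obtains the saving within Schubert's hypotheses.

**Theorem 6.** Let $\|\cdot\|$ be a recursive length measure which is nondecreasing in the index. There are a length measure $|\cdot|$ and an oracle $Y$ such that:

(a) $|p|\le\|p\|$, and $|p|$ is the limit of a uniformly recursive sequence of guesses which changes at most once;

(b) $K\le_TY$ and $Y'\equiv_TK'$;

(c) $Y$ finds one minimal program under $|\cdot|$.

Under the same measure, an oracle finds all minimal programs iff it computes $K'$.

**Proof:** Take $Y$ and $b$ from Lemma 4, for any order, and let $m$ be the selector (2). Short lengths will be given to special copies of programs, among them the values of $m$. The copies are grouped under *labels* $(c,n)$, where $c$ is a colour. A label may be cancelled, which makes its copies non-total. The cancellation rule adapts Kučera's method [15] of obtaining permissions from a diagonal function.

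*Bounding the values of $m$.* There is a partial $K'$-recursive function $\beta$, defined whenever $w(x_c)<\infty$, such that $m(e)<\beta(c)$ for all total $e$ of colour $c$. To compute it, first find $a=w(x_c)$. Then use $Y'\le_TK'$ to find $B$ such that $b(x_c,n)\le B$ for all $n\ge a$. Put
$$\beta(c)=1+\max_{n\le B}\alpha(a,n).$$
By (A) there is a total $K$-recursive $\beta_s(c)$ converging to $\beta(c)$ wherever the latter is defined.

*Cancelling labels.* By Theorems 2 and 3, $Y$ computes a function $d$ diagonal over $K$. Since $Y\le_TK'$, there is a total $K$-recursive approximation $d_s$ converging to $d$.

The Recursion Theorem, relative to $K$ and with parameters, gives a recursive $z=z(c,n)$ such that $\Phi_z^K(z)$ searches for the first $s$ satisfying
$$w_s(x_c)>n\quad\text{and}\quad d_t(z)=d_s(z)\ \text{ for all }t\text{ with }w_s(x_c)\le t\le s,$$
and then outputs $d_s(z)$. If there is such an $s$, the label $(c,n)$ is *cancelled at stage $s$*. Three facts follow.

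(I) If $w(x_c)=\infty$, every label $(c,n)$ is cancelled. For $w_s(x_c)$ eventually exceeds both $n$ and the stage at which $d_s(z)$ settles.

(II) If $n\ge w(x_c)$, the label $(c,n)$ is never cancelled.

(III) Given $c$, $n$ and any number $e\ge w(x_c)$, the oracle $Y$ decides whether $(c,n)$ is ever cancelled. To do so, find $t\ge e$ with $d_t(z)=d(z)$. Cancellation at a stage $s\ge t$ would give $w_s(x_c)\le t\le s$, and hence
$$\Phi_z^K(z)=d_s(z)=d_t(z)=d(z),$$
which is impossible. So only the stages before $t$ need be inspected.

*The copies.* Let $V_{c,n}$ be the set of programs $p$ of colour $c$ such that $p<\beta_s(c)$ at some stage $s$ by which $(c,n)$ has not been cancelled. These sets are uniformly $\Sigma_2$.

Each $V_{c,n}$ is finite. If the label is cancelled, only finitely many stages contribute. If it is not, then $w(x_c)<\infty$ by (I), so $\beta_s(c)$ converges and is bounded. In the latter case $V_{c,n}$ also contains $m(e)$ for every total $e$ of colour $c$.

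Cancellation is a $\Sigma_2$ condition. Choose a recursive $\rho(c,n,s)$, nondecreasing in $s$, which is bounded iff $(c,n)$ is cancelled. Let $q(c,n,p,t)$ be a program which, on input $y$, waits for $s$ with $\rho(c,n,s)>y$ and then runs $p$ on $y$. It computes a finite function if $(c,n)$ is cancelled, and computes $\phi_p$ otherwise. By padding, $q$ can be taken to be recursive and strictly increasing in the code of its arguments. Its range is then recursive, its arguments are recoverable from its value, and $q(c,n,p,t)\ge\max(c,n)$.

*The measure.* Choose a recursive predicate $Q$ such that $p\in V_{c,n}$ iff $Q(c,n,p,s)$ holds for almost all $s$. Call $q(c,n,p,t)$ *discounted* if $t$ is the least number such that $Q(c,n,p,s)$ holds for all $s\ge t$. There is exactly one such $t$ if $p\in V_{c,n}$, and none otherwise. Put
$$|q(c,n,p,t)|=\|\max(c,n)\|$$
for discounted programs, and $|i|=\|i\|$ for every other program $i$.

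The discounted programs of any one length come from finitely many labels, and each label has finitely many. So $|\cdot|$ is a length measure, and it nowhere exceeds $\|\cdot\|$. Being discounted is a $\Pi_1$ property. One may therefore guess the discounted length for a program in the range of $q$, and change to its original length if the property is refuted. This proves (a).

*Finding a minimal program.* Let $e$ be total, and write $f=\phi_e$ and $c=\kappa(e)$. By (1), $e\ge w(x_c)=\min(f)$. By (II) and (III), $Y$ finds the least $n^*$ such that $(c,n^*)$ is never cancelled, and $n^*\le\min(f)$. Also $c\le\min(f)$. Hence
$$L=\|\max(c,n^*)\|\le\|\min(f)\|.$$
Now $m(e)\in V_{c,n^*}$, and $K$ finds the $t$ for which $q(c,n^*,m(e),t)$ is discounted. This is a program for $f$ of length $L$, and it is the output.

It remains to see that no program for $f$ is shorter. An undiscounted one has length at least $\|\min(f)\|\ge L$. Suppose a discounted $q(c',n,p,t')$ computes $f$. It is total, so $(c',n)$ is never cancelled and $\phi_p=f$. Since $p\in V_{c',n}$, it follows that $c'=\kappa(p)=c$. Then $n\ge n^*$, and the length is at least $L$. This proves (c).

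Part (b) comes from Lemma 4. The last assertion follows from Theorem 4(a) and the upper bound noted in Section 2. ∎

The final theorem transfers these results to input-output lists.

**Theorem 7.** For any length measure and any oracle $A$, the following are equivalent.

(a) Some machine with oracle $A$, given a list of any total recursive $f$ and any number $n\ge\min(f)$, converges to a minimal program for $f$.

(b) $A'$ finds one minimal program.

**Proof:** Assume (a). Given a total $e$, supply the machine with the list of $\phi_e$ and the number $e$. Then (A) yields (b).

Assume (b), and let $m_s$ be a total $A$-recursive approximation to the minimizing function. At stage $s$, let $e_s$ be the amalgam of the programs $\le n$ not yet seen to contradict the list, and guess $m_s(e_s)$. The $e_s$ settle on a program for $f$, so the guesses settle on a minimal one. ∎

By Friedberg's theorem [10], every $Y\ge_TK$ has the degree of a jump. Under the measure of Theorem 6, therefore, (a) holds for some $A$ with $A''\equiv_TK'$. Under a recursive measure, (a) requires $K'\le_TA'$, by Theorem 4. The same is required under every measure if $A\le_TK$, by Theorem 3.

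The bound $n$ is essential to the saving. Without it, identifying all total recursive functions requires $K'\le_TA'$ even when minimality is not demanded [16].

## 4. REMARKS ON INDUCTION AND LENGTH MEASURES

Schubert interpreted a double limit as the work of a growing community of machines $T_0,T_1,\ldots$. Each settles on a guess, and all but finitely many are right. If any program for $f$ is acceptable, at most $\min(f)$ members need fail: let $T_i$ amalgamate the programs $\le i$ not contradicted by the data.

For minimal programs no comparable guarantee is possible, whatever the measure. Suppose a uniformly recursive community is given, each member of which converges on the natural list of every total recursive function. Suppose also that a limiting recursive $h(e)$ bounds, for total $e$, the number of members which fail to reach a minimal program for $\phi_e$. With $K$ one can find the median $n$ of the final guesses of $T_0,\ldots,T_{2h(e)}$. A majority of these guesses are minimal programs, so $n$ lies between the least and the greatest minimal program for $\phi_e$. Then $e\mapsto\alpha(e,n)$ is a partial $K$-recursive selector, contrary to Lemma 1 and Theorem 3.

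Thus the second limit can never be dropped. What a favourable measure can remove is the need for the full strength of $0''$, provided that ties are unbounded and that only one of the tied programs is requested. Theorem 5 makes the ties grow slowly, and Theorem 6 makes the measure nearly recursive. Whether a single measure can do both, for an arbitrary order, is not settled here.

## References

1. L.K. Schubert, "Iterated Limiting Recursion and the Program Minimization Problem," J. ACM 21, 436–445 (1974); also Proc. IJCAI (1973).
2. D. Pager, "On the Problem of Finding Minimal Programs for Tables," Inf. and Control 14, 550–554 (1969).
3. D. Pager, "Further Results on the Problem of Finding Minimal Length Programs for Decision Tables," J. ACM 21, 207–212 (1974).
4. A.R. Meyer, "Program Size in Restricted Programming Languages," Inf. and Control 21, 382–394 (1972).
5. J. Teutsch and M. Zimand, "On Approximate Decidability of Minimal Programs," arXiv:1409.0496 (2014).
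6. V. Brattka, "On the Complexity of Computing Gödel Numbers," arXiv:2302.04213 (2023).
7. R. Freivalds, E.B. Kinber and R. Wiehagen, "Connections between Identifying Functionals, Standardizing Operations, and Computable Numberings," Z. Math. Logik Grundlagen Math. 30, 145–164 (1984).
8. G. Baliga and A. Shende, "Learning-Theoretic Perspectives of Acceptable Numberings," Ann. Math. Artif. Intell. 17 (1996).
9. R. Freivalds and R. Wiehagen, "Inductive Inference with Additional Information," Elektron. Informationsverarb. Kybernet. 15, 179–185 (1979).
10. H. Rogers, Jr., *Theory of Recursive Functions and Effective Computability*, McGraw-Hill (1967).
11. C.G. Jockusch and R.I. Soare, "$\Pi^0_1$ Classes and Degrees of Theories," Trans. Amer. Math. Soc. 173, 33–56 (1972).
12. P.A. Cholak, C.G. Jockusch and T.A. Slaman, "On the Strength of Ramsey's Theorem for Pairs," J. Symb. Logic 66, 1–55 (2001).
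13. M. Kummer, "A Proof of Beigel's Cardinality Conjecture," J. Symb. Logic 57, 677–681 (1992).
14. C.G. Jockusch, M. Lerman, R.I. Soare and R.M. Solovay, "Recursively Enumerable Sets Modulo Iterated Jumps and Extensions of Arslanov's Completeness Criterion," J. Symb. Logic 54, 1288–1323 (1989).
15. A. Kučera, "An Alternative, Priority-Free, Solution to Post's Problem," Lecture Notes in Computer Science 233, 493–500 (1986).
16. L.M. Adleman and M. Blum, "Inductive Inference and Unsolvability," J. Symb. Logic 56, 891–900 (1991).
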